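\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ad}{\operatorname{ad}}

\title{Convergence rates for almost all data in semi-definite relaxations of optimal control problems with oscillations and concentrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the semi-definite relaxations of Claeys, Henrion and Kru\v{z}\'{\i}k for polynomial optimal control problems with $n$ states, unbounded controls, fixed endpoints and compact state constraints. For a coercive cost, we prove that the relaxation of order $d$ has error $O(d^{-1/\max(n,2)})$ for almost every feasible choice of final time, final state and state constraint level. The error is measured against the infimum over ordinary controls that meet all constraints exactly. No convexity, controllability, normality or inward pointing condition is assumed. The proof rests on an almost everywhere H\"older estimate for the value function, which may be discontinuous. For costs that are only bounded below, we bound the mass of the occupation measure by a number $M_d$. The resulting hierarchy converges for almost all data, for every problem satisfying the Lie rank condition at the initial point, if and only if $M_d\to\infty$ and $M_d=o(\log d)$.
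\end{abstract}

\section{Introduction}

Claeys, Henrion and Kru\v{z}\'{\i}k \cite{CHK} designed a hierarchy of semi-definite programs for optimal control problems whose minimizing sequences may both oscillate and concentrate. We ask whether this hierarchy computes the infimum of the problem one started with, and how fast.

The main obstacle is visible in the problem
\begin{equation}\label{eq:intro}
\begin{array}{ll}
\inf & \displaystyle\int_0^1 (1+u^2)\,dt\\[2mm]
\text{s.t.} & \dot y_1=u^2,\quad \dot y_2=t\,u^2,\quad y(0)=(0,0),\quad y(1)=(1,b).
\end{array}
\end{equation}
For $0<b<1$ its value is $2$. For $b=0$ no control is admissible, but a concentration of $u^2$ at $t=0$ reaches the target, and every relaxation returns at most $2$. So the value may be discontinuous in the data, and no convergence theorem can cover all targets. One can still hope for a theorem that covers every polynomial system and almost every target.

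Three difficulties have to be dealt with.
\begin{itemize}
\item The linear program (LP) on measures behind the hierarchy may have a smaller value than the control problem, as in \eqref{eq:intro}.
\item A relaxation of finite order enforces the constraints only approximately. A rate therefore requires a bound on what can be gained by missing the target slightly.
\item Without coercivity, the masses of the measures need not be bounded. This was met in \cite[Section 6.4]{CHK} on the Weierstrass example and left open there.
\end{itemize}

For bounded controls, the LP and its relaxations are studied in \cite{Vinter,LHPT}. For unbounded controls, it was conjectured in \cite{CHK} that the LP has the same value as the relaxation by DiPerna--Majda measures. The class of problems was enlarged in \cite{HKW}, and a no-gap theorem under additional assumptions is given in \cite{SHKK}. Other known conditions that exclude a gap use normality of extremals \cite{PV,MPR} or inward pointing velocities \cite{AKR}. Whether gaps are exceptional is asked in \cite[Section 6]{AKR}.

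Rates were obtained in \cite{KHJ} and improved in \cite{STL}, where an algebraic rate is proved under additional regularity assumptions. Both papers treat discounted problems with compact control sets and no terminal constraint. For control-affine problems with fixed endpoints, regularity of the value on an open dense set is studied in \cite{BB}.

\subsection*{Contribution}

We fix the polynomials defining the problem and the initial state. We let the final time, the final state and one scalar level for the state constraints vary. ``Almost every'' refers to the volume on the orbit of the system, so the statements are meaningful also when the orbit has positive codimension.

Our main result is Theorem~\ref{th:rate}. For a coercive cost and almost all feasible data, the error at order $d$ is $O(d^{-1/s})$. Here $s\le\max(n,2)$ is determined by the Lie brackets of the dynamics. The same rate holds locally in the mean. In particular, there is no relaxation gap for almost all data. Theorem~\ref{th:controls} adds that, for almost all feasible data, accuracy $\e$ is achieved by an exactly admissible step control whose amplitude and number of steps are $O(\e^{-s})$. Theorem~\ref{th:noncoercive} treats non-coercive costs when the orbit is open, and determines exactly which mass bounds give convergence.

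We do not know whether the exponent $1/s$ is optimal, and our constants are not explicit.

Several ideas are borrowed. Lemma~\ref{lem:krener} is a quantitative form of Krener's theorem \cite{Krener}, proved with the free nilpotent Lie algebra in the spirit of \cite{RS,NSW}. Lemma~\ref{lem:density} is Stepanov's argument for approximate differentiability \cite[3.1.4]{Federer}, used for vector fields in \cite{BV}. Proposition~\ref{prop:holder} is related to results on functions monotone along a Euclidean cone \cite{CC} and on monotone sets in Carnot groups \cite{BL}. Section~\ref{sec:sdp} combines chains with summed jumps, as in \cite{FP}, with the polynomial kernel method \cite{FF,LS}.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} sets up the problem and its relaxations. Section~\ref{sec:value} proves the H\"older estimate. Section~\ref{sec:sdp} derives the rate. Section~\ref{sec:ext} treats non-coercive costs and other control sets, and Section~\ref{sec:examples} contains examples.

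\subsection*{Notations}

We write $a_-=\max(-a,0)$. For controls, $|u|$ is the $p$-norm; all other norms are Euclidean. The flow of a vector field $X$ is $e^{\tau X}$. The letters $c,C$ denote positive constants that may change from line to line and never depend on the relaxation order. SOS stands for sum of squares.

\section{Preliminaries}\label{sec:prelim}

\subsection{Control problem}

Fix $\bar t>0$, $y_0\in\R^n$, and polynomials $g_1,\dots,g_{n_Y}$. Put
\[
Y_\lambda=\{y\in\R^n: g_i(y)+\lambda\ge0,\ i=1,\dots,n_Y\}.
\]
We write $x=(t,y)$, $x_0=(0,y_0)$ and $x_f=(t_f,y_f)$. For data $\theta=(x_f,\lambda)$ with $0<t_f<\bar t$, $0<\lambda<1$ and $y_f\in Y_\lambda$, consider
\begin{equation}\label{eq:ocp}
\begin{array}{rll}
V(\theta)=&\inf & \displaystyle\int_0^{t_f} l(t,y,u)\,dt\\[2mm]
&\text{s.t.} & \dot y=f(t,y,u),\quad y(0)=y_0,\quad y(t_f)=y_f,\\
&& y\in W^{1,1}([0,t_f];Y_\lambda),\quad u\in L^p([0,t_f];\R^m).
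\end{array}
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The integer $p\ge2$ is even. The functions $l,f$ are polynomials of degree at most $p$ in $u$. The set $Y_2$ is compact and $y_0\in Y_0$. For some $\delta\ge0$,
\[
l(t,y,u)\ge\delta(1+|u|^p)\quad\text{on }[0,\bar t]\times Y_2\times\R^m .
\]
\end{assumption}

The problem is \emph{coercive} if $\delta>0$. Adding a constant to $l$ shifts $V$ and all its relaxations by the same amount, so a bound $l\ge\delta|u|^p-C$ is enough. The terms of degree $p$ in $u$ may depend on the state.

We compactify the controls as in \cite{CHK}. Let
\[
W=\Big\{w\in\R^{1+m}: w_0\ge0,\ \sum_{i=0}^m w_i^p=1\Big\},\qquad W^\circ=W\cap\{w_0>0\}.
\]
Let $\hat l(x,w)=w_0^p\,l(x,w_1/w_0,\dots,w_m/w_0)$, define $\hat f$ in the same way, and put $F=(w_0^p,\hat f)$. These are polynomials. With $w=(1,u)/(1+|u|^p)^{1/p}$ and $d\tau=(1+|u|^p)\,dt$, the dynamics become $dx/d\tau=F(x,w)$ and the cost becomes $\int\hat l\,d\tau$. The \emph{length} of a trajectory is its duration in $\tau$.

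The set $W^\circ$ is dense in $W$. On bounded subsets of $\R^{1+m}$,
\begin{equation}\label{eq:errorbound}
\min_{w'\in W}|w-w'|\le C\Big((w_0)_-+\big|1-\textstyle\sum_i w_i^p\big|\Big),
\end{equation}
as one sees by replacing $w_0$ with $|w_0|$ and normalizing.

For $x\in\R^{n+1}$ and $\lambda\ge0$, let $U(x,\lambda)$ be the infimum of the cost over \emph{piecewise constant} controls with values in $W^\circ$ that steer $x_0$ to $x$ with $y\in Y_\lambda$. These correspond to step controls $u$. The function $U$ is non-increasing in $\lambda$. It is Borel, since each set $\{U<c\}$ is a countable union of continuous images of compact sets of parameters.

\subsection{Measure LP and moment hierarchy}

Write $\zeta=(x,w)$ and fix $\rho$ with $|\zeta|\le\rho$ on $[0,\bar t]\times Y_1\times W$. The set $G=[0,t_f]\times Y_\lambda\times W$ is defined by the non-negativity of
\begin{equation}\label{eq:gen}
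t(t_f-t),\quad g_i+\lambda,\quad w_0,\quad \pm\big(1-\textstyle\sum_i w_i^p\big),\quad \rho^2-|\zeta|^2 .
\end{equation}
The value $p_W(\theta)$ of the measure LP is the infimum of $\int\hat l\,d\gamma$ over finite non-negative measures $\gamma$ on $G$ such that $\int\nabla v\cdot F\,d\gamma=v(x_f)-v(x_0)$ for all polynomials $v(x)$.

Let $Q_d$ be the set of sums $\sigma_0+\sum_j\sigma_jb_j$, where the $b_j$ are the polynomials \eqref{eq:gen}, the $\sigma_j$ are SOS, and every term has degree at most $2d$. The relaxation of order $d$ is a minimization over linear functionals $\ell$ on polynomials of degree at most $2d$:
\begin{equation}\label{eq:sdp}
\begin{array}{rll}
p_d(\theta)=&\inf & \ell(\hat l)\\
&\text{s.t.} & \ell\ge0\text{ on }Q_d,\qquad \ell(\nabla v\cdot F)=v(x_f)-v(x_0).
\end{array}
\end{equation}
Here $v$ runs over the monomials with $\deg(\nabla v\cdot F)\le 2d$. The occupation measure of an admissible trajectory is feasible for the LP, so
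\begin{equation}\label{eq:order}
p_d\le p_W\le V\le U .
\end{equation}

\subsection{The space of data}

The vector fields $F(\cdot,w)$, $w\in W$, span a finite-dimensional real vector space. Choose a basis of the form $X_i=F(\cdot,w^i)$ with $w^i\in W^\circ$, $i=1,\dots,N$. Then $F(x,w)=\sum_i\alpha_i(w)X_i(x)$ with $\alpha$ bounded on $W$.

By the Nagano--Sussmann theorem \cite{Nagano,Sussmann}, the orbits of the flows of the $X_i$, run in both time directions, partition $\R^{n+1}$ into connected immersed analytic submanifolds. Their tangent spaces are spanned by the iterated brackets of the $X_i$. Let $\Orb$ be the orbit of $x_0$, with the induced Riemannian distance $\dist$ and volume. It is open exactly when the brackets span $\R^{n+1}$ at $x_0$, which is the Lie rank condition. Our space of data is
\[
\Omega=\{(x_f,\lambda)\in\Orb\times(0,1):\ 0<t_f<\bar t,\ g_i(y_f)+\lambda>0\text{ for all }i\},
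\]
with the product measure. A point $x\in\Orb$, or a pair $(x,\lambda)$, has \emph{step at most $s$} if the brackets of length at most $s$ span $T_x\Orb$. This is an open condition.

\begin{lemma}\label{lem:orbit}
\begin{enumerate}
\item[(i)] Every solution of $\dot x=\sum_i\alpha_i(\tau)X_i(x)$ from $x_0$, with $\alpha$ bounded and measurable, is a trajectory in the manifold $\Orb$. In particular, all feasible targets lie in $\Orb$.
\item[(ii)] Let $\K\subset\Orb$ be compact. Let $R$ be the set of endpoints of the trajectories of $F$ from $x_0$ that have length at most $S_0$ and stay in a given bounded set. Then $\dist(x,x')\le C|x-x'|$ on $\K\cup R$.
\item[(iii)] Almost every point of $\Orb$ has step at most $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Near any time, the equation can be solved in both directions within the orbit of the current point. By uniqueness this is the given solution. Hence the orbit is locally constant in time.

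(ii) Take a sequence of such trajectories and extend their coefficients $\alpha$ by zero to $[0,S_0]$. Along a subsequence, the coefficients converge weakly star and the trajectories converge uniformly to the solution with the limit coefficients. By (i), this solution is a trajectory in $\Orb$. Continuous dependence for control-affine equations on $\Orb$ now gives convergence in $\Orb$. So $\K\cup R$ is relatively compact in $\Orb$, and an injective immersion is bi-Lipschitz on compact sets.

(iii) Let $r_j$ be the maximal rank on $\Orb$ of the brackets of length at most $j$. By analyticity, $r_1,\dots,r_{n+2}$ are all attained on an open set of full measure. If $r_j=r_{j+1}$, the distribution spanned there is stable under brackets with every $X_i$, so $r_j=\dim\Orb$. If $r_1=1$ then $r_2=1$. Otherwise $r_1\ge2$, and the ranks increase strictly until they reach $\dim\Orb\le n+1$.
\end{proof}

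\section{Regularity of the value}\label{sec:value}

This section does not use coercivity. Fix an integer $s\ge2$ and $B>0$, and let $U_B=\min(\max(U,0),B)$. Let the $X_i$ act on $\Omega$ through $x$, and put $X_0=\partial/\partial\lambda$. Appending an arc to a trajectory, or loosening the constraint, gives
\begin{equation}\label{eq:monotone}
U_B(e^{\tau X_i}\theta)\le U_B(\theta)+C\tau,\qquad \tau\ge0,\quad i=0,\dots,N,
\end{equation}
as long as the arc stays in $\Omega$. We shall deduce from this a bound on
\[
\omega(\theta,\e)=U_B(\theta)-\inf\big\{U_B(x',\lambda+\sqrt\e):\ x'\in\Orb,\ \dist(x',x_f)\le\e\big\},
\]
the gain from violating the constraints slightly. This function takes values in $[0,B]$ and is non-decreasing in $\e$.

\subsection{Steering nearby points to a common point}

In general a point near $x$ cannot be steered to $x$. The two points can, however, be steered to the same place. For indices $i_1,\dots,i_q\in\{1,\dots,N\}$ and $a\in\R^q$, write
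\[
\Psi_a=e^{a_qX_{i_q}}\circ\dots\circ e^{a_1X_{i_1}} .
\]

\begin{lemma}\label{lem:krener}
There are indices $i_1,\dots,i_q$ and a ball $A_0\subset(0,1)^q$ with the following property. For each compact set $\K\subset\Orb$ of points of step at most $s$, there are $c,r_0\in(0,1]$ such that, whenever
\[
x\in\K,\quad 0<r\le r_0,\quad a\in A_0,\quad \dist(x',x)\le c\,r^s,
\]
we have $\Psi_{ra'}(x')=\Psi_{ra}(x)$ for some $a'\in(0,1)^q$.
\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the free nilpotent Lie algebra of step $s$ on generators $e_1,\dots,e_N$. Its simply connected group is generated by the subgroups $\exp(\R e_i)$. So it is the union of the images of the countably many maps $a\mapsto\exp(a_1e_{i_1})\cdots\exp(a_qe_{i_q})$. By Sard's theorem, one of these maps is a submersion somewhere. Its right-trivialized partial derivatives are
\[
Z_j(a)=e^{a_1\ad e_{i_1}}\cdots e^{a_{j-1}\ad e_{i_{j-1}}}\,e_{i_j},\qquad j=1,\dots,q .
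\]
They are polynomial in $a$, so they span $\mathfrak g$ for all $a$ in some closed ball $A_1\subset(0,1)^q$. Let $A_0$ be the concentric ball of half the radius.

Consider the linear map
\[
\Gamma(x,a)=\big(D_x\Psi_{ra}(x)\big)^{-1}D_a\big[\Psi_{ra}(x)\big]:\R^q\to T_x\Orb .
\]
Its $j$-th column is the pull-back of $rX_{i_j}$ by the composition of the first $j-1$ flows. Identify $\mathfrak g$ with the Lie polynomials of degree at most $s$, and let $\iota_r$ be the linear map that substitutes $rX_i$ for $e_i$. By Taylor's formula,
\[
\Gamma_j(x,a)=\iota_r\big(Z_j(a)\big)(x)+O(r^{s+1}).
\]
This holds uniformly for $a\in A_1$ and for $x$ in a compact neighbourhood $\K'$ of $\K$, which we choose of step at most $s$.

For each unit covector $\xi$ at a point of $\K'$, some bracket $X_I$ of length at most $s$ has $|\xi\cdot X_I|\ge c_1>0$. The corresponding $e_I\in\mathfrak g$ is a combination of the $Z_j(a)$ with coefficients bounded on $A_1$. Therefore
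\[
c_1r^s\le|\xi\cdot\iota_r(e_I)|\le C|\Gamma^{T}\xi|+Cr^{s+1}.
\]
For small $r$, the map $\Gamma$ is thus onto, and its smooth right inverse $\Gamma^+=\Gamma^T(\Gamma\Gamma^T)^{-1}$ has norm at most $C_1r^{-s}$.

Join $x$ to $x'$ by a smooth path $x_\sigma$, $0\le\sigma\le1$, of speed at most $2cr^s$. It lies in $\K'$ for small $r$. Solve $\dot a_\sigma=-\Gamma^+(x_\sigma,a_\sigma)\dot x_\sigma$ starting from $a$. Since $|\dot a_\sigma|\le2cC_1$, the solution stays in $A_1$ if $c$ is small. By construction, $\Psi_{ra_\sigma}(x_\sigma)$ is constant. Take for $a'$ the value at $\sigma=1$.
\end{proof}

\subsection{H\"older estimate}

\begin{lemma}\label{lem:density}
Let $Z_1,\dots,Z_k$ be smooth vector fields on $\Omega$, and let $E\subset\Omega$ be Borel. For almost every $\theta\in E$, the proportion of $a\in[0,2]^k$ such that
\[
e^{ra_jZ_j}\circ\dots\circ e^{ra_1Z_1}(\theta)\in E\quad\text{for all }j\le k
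\]
tends to $1$ as $r\to0$ along powers of $1/2$.
\end{lemma}

\begin{proof}
Let $k=1$. The claim is trivial where $Z_1=0$. Elsewhere it follows from the one-dimensional Lebesgue density theorem and Fubini's theorem in flow boxes.

For $k>1$, apply the claim to $Z_2,\dots,Z_k$. By Egorov's theorem, $E$ is covered, up to a null set, by countably many Borel sets $E'\subset E$ on which the convergence is uniform. Now apply the case $k=1$ to $Z_1$ and each $E'$.
\end{proof}

\begin{proposition}\label{prop:holder}
Let $\K\subset\Omega$ be a compact set of points of step at most $s$.
\begin{enumerate}
\item[(i)] The upper integral of $\omega(\cdot,\e)$ over $\K$ is at most $C\e^{1/s}$ for all $\e>0$.
\item[(ii)] For almost every $\theta\in\K$, there is $C_\theta$ such that $\omega(\theta,\e)\le C_\theta\,\e^{1/s}$ for all $\e>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\omega\le B$, only small $\e$ matter. Choose a smooth function $\chi\ge0$, equal to $1$ on $\K$, whose support is a compact subset of $\Omega$ of step at most $s$. Put $A=[1,2]\times A_0$ and
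\[
\Phi_{(a_0,a)}(x,\lambda)=(\Psi_a(x),\lambda+a_0).
\]
This is a composition of $q+1$ flows of the fields $X_0,\dots,X_N$.

Let $\theta\in\operatorname{supp}\chi$, $a\in A$ and $\e=cr^s$ with $r$ small. Then $\sqrt\e\le r$. By Lemma~\ref{lem:krener}, every point $(x',\lambda+\sqrt\e)$ in the definition of $\omega$ is joined to $\Phi_{ra}(\theta)$ by forward arcs of total duration $O(r)$. These arcs stay in $\Omega$. By \eqref{eq:monotone},
\begin{equation}\label{eq:key}
\omega(\theta,cr^s)\le U_B(\theta)-U_B(\Phi_{ra}(\theta))+Cr\qquad\text{for every }a\in A .
\end{equation}

(i) Fix $a$, multiply \eqref{eq:key} by $\chi$ and integrate. A change of variables gives
\[
\int\chi\,(U_B-U_B\circ\Phi_{ra})=\int U_B\,\big(\chi-(\chi\circ\Phi_{ra}^{-1})\operatorname{Jac}\Phi_{ra}^{-1}\big)=O(r).
\]

(ii) For $H\in\mathbb N$, let $E_H$ be the set of $\theta$ such that, for all $i$ and all $|\tau|<1/H$, the point $e^{\tau X_i}\theta$ is defined in $\Omega$ and
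\[
|U_B(e^{\tau X_i}\theta)-U_B(\theta)|\le H|\tau| .
\]
By \eqref{eq:monotone}, the function $\tau\mapsto U_B(e^{\tau X_i}\theta)-C\tau$ is monotone. So the inequality need only be tested for rational $\tau$, and $E_H$ is Borel. Monotone functions are differentiable almost everywhere, so Fubini's theorem in flow boxes shows that $\bigcup_HE_H$ has full measure.

The set $A\subset[0,2]^{q+1}$ has positive measure. By Lemma~\ref{lem:density}, for almost every $\theta\in E_H$ and every small dyadic $r$, there is $a\in A$ such that the endpoints of all $q+1$ arcs from $\theta$ to $\Phi_{ra}(\theta)$ lie in $E_H$. For this $a$,
\[
|U_B(\Phi_{ra}(\theta))-U_B(\theta)|\le2(q+1)Hr .
\]
Insert this into \eqref{eq:key} and use the monotonicity of $\omega$ in $\e$.
\end{proof}

\section{Semidefinite relaxations}\label{sec:sdp}

We now bound $U_B-p_d$ in terms of $\omega$. The next two subsections allow $\delta=0$, and their constants do not depend on $\theta$.

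\subsection{Chains}

Let $D=[-2\rho,2\rho]^{n+1}$ and
\[
\pi(x)=t_-+(\bar t-t)_-+\sum_i(g_i(y)+\lambda)_-,\qquad \tilde l=\max(\hat l,\delta).
\]
Then
\begin{equation}\label{eq:tilde}
\hat l\le\tilde l\le\hat l+C\pi\quad\text{on }D\times W .
\end{equation}
For $y\in Y_2$ this follows from Assumption~\ref{ass} by projecting $t$ onto $[0,\bar t]$. For $y\notin Y_2$ it holds because $\pi\ge1$.

\begin{definition}
A \emph{chain} to a point $z\in\R^{n+1}$ is a finite, possibly empty, sequence of arcs in $D$, each an integral curve of $F(\cdot,w)$ for some constant $w\in W^\circ$. Its \emph{length} $S$ is the total duration of the arcs. Its \emph{cost} $J$ is the integral of $\tilde l$ along them. Its \emph{defect} $\Delta$ is the integral of $\pi$ along them plus the sum of the sizes of all jumps: from $x_0$ to the first arc, between consecutive arcs, and from the last arc to $z$. The empty chain has defect $|z-x_0|$.
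\end{definition}

Note that $J\ge\delta S\ge0$.

\begin{lemma}\label{lem:gronwall}
There is a constant $L$ with the following property. Suppose that a chain to $x_f$ satisfies $\e:=Le^{LS}\Delta\le1$. Then its controls, applied from $x_0$ without jumps, give a trajectory that stays within distance $1$ of $D$, satisfies $y\in Y_{\lambda+\sqrt\e}$, costs at most $J+\e$, and ends at a point $x'$ with $|x'-x_f|\le\e$.
\end{lemma}

\begin{proof}
By Gronwall's inequality, the trajectory stays within $\e_0=e^{CS}\Delta$ of the chain, provided $\e_0\le1$, and it ends within $\e_0$ of $x_f$. Its cost is at most $J+CS\e_0$.

Along the trajectory, $(g_i+\lambda)_-$ is $C$-Lipschitz in $\tau$, vanishes at $\tau=0$, and has integral at most $\Delta+CS\e_0$. The square of its maximum is therefore at most $2C(\Delta+CS\e_0)$. All these errors are at most $\e$ if $L$ is large.
\end{proof}

\subsection{From moments to chains}

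\begin{proposition}\label{prop:chain}
There are $C,d_0$ such that for all $d\ge d_0$, $K\ge1$, $\eta\in[0,1]$ and every $\ell$ feasible for \eqref{eq:sdp}, some chain to $x_f$ satisfies
\[
J+\eta S+K\Delta\le\ell(\hat l)+\eta\,\ell(1)+\frac{CK}{d}\big(1+\ell(1)\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a Lipschitz subsolution.} Let $\phi(x)$ be the infimum of $J+\eta S+K\Delta$ over chains to $x$. This function is non-negative, $K$-Lipschitz, and zero at $x_0$. Appending a short arc shows that, at interior points of $D$ where $\phi$ is differentiable,
\begin{equation}\label{eq:sub}
\nabla\phi(x)\cdot F(x,w)\le\tilde l(x,w)+\eta+K\pi(x)
\end{equation}
for all $w\in W^\circ$, and hence for all $w\in W$.

Let $\chi$ be a smooth cutoff, equal to $1$ on $\frac34D$ and supported in the interior of $D$. Put $\xi=\nabla(\chi\phi)$, so that $|\xi|\le CK$. For $z=(z_x,z_w)$ in the cube $\mathbb D=[-2\rho,2\rho]^{n+m+2}$, define the polynomial
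\[
P_z(\zeta)=\hat l(\zeta)+\eta-\xi(z_x)\cdot F(\zeta).
\]

Let $\mathcal G$ be the list \eqref{eq:gen} with $t(t_f-t)$ replaced by the two polynomials $t$ and $\bar t-t$. All members of $\mathcal G$ lie in $Q_k$ for a fixed $k$, because
\[
t_f\,t=t^2+t(t_f-t),\qquad t_f(t_f-t)=(t_f-t)^2+t(t_f-t).
\]
For almost every $z\in\mathbb D$,
\begin{equation}\label{eq:diag}
P_z(z)\ge-CK\sum_{b\in\mathcal G}b(z)_- .
\end{equation}
If $z_x\in\frac34D$, this follows from \eqref{eq:sub}, \eqref{eq:tilde} and \eqref{eq:errorbound}. Otherwise $(\rho^2-|z|^2)_-\ge\rho^2$ while $|P_z(z)|\le CK$.

\emph{Step 2: certificates of bounded degree.} Write $P\preceq P'$ if $P'-P=\sigma_0+\sigma_1(\rho^2-|\zeta|^2)$ with $\sigma_0,\sigma_1$ SOS. The cone of polynomials $\succeq0$ is closed under products. In particular, $\pm P\preceq\beta$ and $\pm P'\preceq\beta'$ imply $\pm PP'\preceq\beta\beta'$.

By the Markov--Luk\'acs theorem, a polynomial in one coordinate that is non-negative on $[-\rho,\rho]$ is $\succeq0$, with a certificate of degree at most one more than its own. It follows that polynomials of bounded degree and bounded coefficients satisfy $\pm P\preceq C$, with certificates of bounded degree.

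For such a $P$ and $z\in\mathbb D$, write $P-P(z)=\sum_i(\zeta_i-z_i)R_i$, where the $R_i$ have bounded degree and coefficients. For $h>0$ we have $\pm2(\zeta_i-z_i)R_i\preceq hR_i^2+(\zeta_i-z_i)^2/h$. Hence
\begin{equation}\label{eq:taylor}
\pm(P-P(z))\preceq C\,T_z,\qquad T_z(\zeta):=h+|\zeta-z|^2/h .
\end{equation}
Apply this to $P_z/K$. Apply it also to each $b\in\mathcal G$ with $b(z)<0$, which gives $-b(z)_-\succeq b-CT_z$. Together with \eqref{eq:diag}, we obtain
\begin{equation}\label{eq:local}
P_z+CK\,T_z\in Q_{k'}
\end{equation}
for almost every $z$, with a fixed $k'$.

\emph{Step 3: averaging.} Let $h=1/j$ with $j$ an odd integer, and let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. Define
\[
\kappa(\tau)=c_j\left(\frac{\mathsf T_j(\tau/3\rho)}{\tau/3\rho}\right)^4,\qquad\int_{-3\rho}^{3\rho}\kappa=1 .
\]
This is the square of a polynomial. On $[-1,1]$ we have $|\mathsf T_j(\tau)/\tau|\le\min(j,1/|\tau|)$, and $|\mathsf T_j(\tau)/\tau|\ge cj$ for $|\tau|\le c/j$. Thus $\int_{-3\rho}^{3\rho}\tau^2\kappa\le Ch^2$.

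For $|\zeta_i|\le\rho$, the univariate polynomials
\[
\mu_i=\int_{-2\rho}^{2\rho}\kappa(\zeta_i-\tau)\,d\tau,\qquad
\mu_i'=\int_{-2\rho}^{2\rho}\kappa(\zeta_i-\tau)(\zeta_i-\tau)^2\,d\tau
\]
therefore satisfy $0\le\mu_i\le1$, $1-\mu_i\le Ch^2$ and $0\le\mu_i'\le Ch^2$. These inequalities also hold for $\preceq$. By telescoping, each product $\mu$ of distinct $\mu_i$ satisfies $0\preceq\mu\preceq1$ and $1-\mu\preceq Ch^2$. Let $\mu_x$ and $\mu_w$ be the products over the coordinates of $x$ and of $w$.

Define the polynomials
\[
\kappa_z(\zeta)=\prod_i\kappa(\zeta_i-z_i),\qquad
v(x)=\int_D\prod_i\kappa(x_i-x_i')\,(\chi\phi)(x')\,dx' .
\]
Then $|v-\phi|\le CKh$ for $|x|\le\rho$. Integration by parts shows that $\nabla v$ is the same integral with $\xi$ in place of $\chi\phi$. A finite-dimensional convex cone is stable under integration, so $\pm\nabla v\cdot F\preceq CK\mu_x\preceq CK$. Moreover,
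\[
\int_{\mathbb D}\kappa_zP_z\,dz=\mu_x\mu_w(\hat l+\eta)-\mu_w\nabla v\cdot F,
\qquad
\int_{\mathbb D}\kappa_zT_z\,dz\preceq Ch .
\]
Multiply \eqref{eq:local} by the square $\kappa_z$ and integrate. Replacing $\mu_x\mu_w$ and $\mu_w$ by $1$ costs at most $CKh^2$ in the order $\preceq$. All certificates used have degree $O(j)$. For large $d$ we can therefore choose $j\ge cd$ so that
\[
\hat l+\eta-\nabla v\cdot F+CKh\in Q_d
\]
and every monomial of $v$ is a test function in \eqref{eq:sdp}. Applying $\ell$ gives
\[
\phi(x_f)\le v(x_f)-v(x_0)+CKh\le\ell(\hat l)+\eta\,\ell(1)+CKh\,(1+\ell(1)).
\]
Choose a chain within $1/d$ of the infimum defining $\phi(x_f)$.
\end{proof}

\subsection{Convergence rate}

\begin{theorem}\label{th:rate}
Let Assumption~\ref{ass} hold with $\delta>0$, and let $s\ge2$ be an integer.
\begin{enumerate}
\item[(i)] For almost every $\theta\in\Omega$ of step at most $s$,
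\[
\lim_{d\to\infty}p_d(\theta)=p_W(\theta)=V(\theta)=U(\theta)\in[0,\infty].
\]
If this value is finite, then for all large $d$
\[
0\le V(\theta)-p_d(\theta)\le C_\theta\,d^{-1/s}.
\]
In particular, this holds for almost every $\theta\in\Omega$ with $s=\max(n,2)$.
\item[(ii)] For every $B>0$ and every compact set $\K\subset\Omega$ of points of step at most $s$,
\[
\int_\K\big(\min(V,B)-\min(p_d,B)\big)=O(d^{-1/s}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $B$ and $\K$ as in (ii). The constants below may depend on them, but not on $\theta\in\K$.

The polynomial $\hat l-\delta/2$ is positive on $[0,\bar t]\times Y_1\times W$. By Putinar's theorem \cite{Putinar}, it is a combination with SOS coefficients of $1$ and the members of $\mathcal G$ taken at $\lambda=1$. Since $g_i+1=(g_i+\lambda)+(1-\lambda)$, it lies in $Q_d$ for all large $d$, uniformly in $\theta$. Hence every feasible $\ell$ satisfies $0\le\ell(1)\le2\ell(\hat l)/\delta$.

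Suppose that $p_d(\theta)<B$. Apply Proposition~\ref{prop:chain} with $\eta=0$ to a nearly optimal $\ell$. For each $K\in[1,(B+1)d]$ we obtain a chain to $x_f$ with
\begin{equation}\label{eq:goodchain}
J+K\Delta\le p_d(\theta)+C_0K/d .
\end{equation}
Since $J\ge\delta S$, its length is at most $S_0=(B+C_0(B+1))/\delta$.

There is $C_1\ge1$ such that every chain to $x_f$ of length at most $S_0$ satisfies
\begin{equation}\label{eq:psi}
U_B(\theta)\le J+\psi(\Delta),\qquad\psi(\Delta):=C_1\Delta+\omega(\theta,C_1\Delta).
\end{equation}
If $Le^{LS_0}\Delta\le1$, this follows from Lemma~\ref{lem:gronwall}, Lemma~\ref{lem:orbit}(ii) and the definition of $\omega$. Otherwise $C_1\Delta\ge B$, provided $C_1\ge BLe^{LS_0}$.

We now adapt $K$ to $\theta$ by taking
\[
K=\sup_{\Delta\ge1/d}\psi(\Delta)/\Delta .
\]
Then $1\le K\le C_1+Bd$, so this choice is allowed for $d\ge C_1$. Since $\psi$ is non-decreasing, $\psi(\Delta)\le K\Delta+K/d$ for all $\Delta\ge0$. By \eqref{eq:goodchain} and \eqref{eq:psi},
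\[
U_B(\theta)\le p_d(\theta)+(C_0+1)K/d .
\]
Splitting the supremum that defines $K$ into dyadic ranges gives
\begin{equation}\label{eq:transfer}
U_B(\theta)-\min(p_d(\theta),B)\le\frac Cd+C\sum_{j\ge0}2^{-j}\,\omega\Big(\theta,\frac{2^{j+1}C_1}{d}\Big).
\end{equation}
This inequality is trivially true when $p_d(\theta)\ge B$.

Since $s\ge2$, the series $\sum_j2^{-j+j/s}$ converges. So (ii) follows from \eqref{eq:transfer}, \eqref{eq:order} and Proposition~\ref{prop:holder}(i). For (i), use Proposition~\ref{prop:holder}(ii) for all integers $B$ and for countably many compact sets covering the points of step at most $s$. The last assertion of (i) follows from Lemma~\ref{lem:orbit}(iii).
\end{proof}

Under the hypotheses of \cite{CHK}, the value of the DiPerna--Majda relaxation lies between $p_W$ and $V$. So for coercive polynomial problems, the equality conjectured there holds for almost all data.

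\subsection{Admissible controls}

The same tools bound how much oscillation and concentration a nearly optimal control needs.

\begin{theorem}\label{th:controls}
Let Assumption~\ref{ass} hold with $\delta>0$, and let $s\ge2$ be an integer. For almost every $\theta\in\Omega$ of step at most $s$ with $V(\theta)<\infty$, and every small $\e>0$, problem \eqref{eq:ocp} has an admissible step control of cost at most $V(\theta)+\e$, with at most $C_\theta\e^{-s}$ steps and $\|u\|_\infty\le C_\theta\e^{-s}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:rate} we may assume $V(\theta)=U(\theta)$. Take an integer $B>U(\theta)+1$. Constants may now depend on $\theta$.

Repeat the proof of Proposition~\ref{prop:holder}(ii) with the flows that make up $\Phi_{ra}^{-1}$. For almost every $\theta$ and every small dyadic $r$, it gives $a\in A$ such that $(x^-,\lambda^-)=\Phi_{ra}^{-1}(\theta)$ satisfies
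\[
U(x^-,\lambda^-)\le V(\theta)+Cr,\qquad\lambda^-\le\lambda-r .
\]
Choose a trajectory for these data that is within $r$ of optimal. By coercivity, its length is bounded.

Divide its parameter interval into $k$ equal parts. The pair $(F,\hat l)$ depends linearly on finitely many monomials in $w$. By Carath\'eodory's theorem, on each part we can replace the control by one with a bounded number of steps and the same integrals of these monomials. Then move each control value by $O(1/k)$ within $W$, so that $w_0\ge1/k$ and hence $|u|\le k$.

The primitives of the monomials change by $O(1/k)$ uniformly. By integration by parts and Gronwall's inequality, so do the trajectory and the cost.

Take $k=\lceil C'r^{-s}\rceil$ with $C'$ large. The new trajectory stays in $Y_\lambda$, and by Lemma~\ref{lem:orbit}(ii) it ends within distance $cr^s$ of $x^-$ in $\Orb$. By Lemma~\ref{lem:krener}, $q$ further arcs of total length $O(r)$ take it exactly to $x_f$. They use the fixed controls $w^i$ and stay close to $x_f$, where the state constraints are strict. Finally, take $r$ to be a small multiple of $\e$.
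\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Non-coercive costs}

When $\delta=0$, the hierarchy \eqref{eq:sdp} can miss $V$ for all data in $\Omega$, as Section~\ref{sec:barrier} shows. Let $p_d^M(\theta)$ be the value of \eqref{eq:sdp} with the additional constraint $\ell(1)\le M$. This is the moment form of the bound $\int(1+|u|^p)\,dt\le M$. These values need not be lower bounds on $V$.

\begin{theorem}\label{th:noncoercive}
For a sequence $M_d>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $M_d\to\infty$ and $M_d/\log d\to0$.
\item[(ii)] For every problem that satisfies Assumption~\ref{ass} with $\delta\ge0$ and has an open orbit, $p_d^{M_d}(\theta)\to V(\theta)$ for almost every $\theta\in\Omega$.
\end{enumerate}
For all these problems, $p_W=V$ almost everywhere in $\Omega$.
\end{theorem}

\begin{proof}
Assume (i). Each measure feasible for the LP has finite mass, so $\limsup_dp_d^{M_d}\le p_W$. By \eqref{eq:order}, it remains to prove that $U\le\liminf_dp_d^{M_d}$ almost everywhere.

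By Proposition~\ref{prop:holder}, almost every $\theta$ satisfies $\omega(\theta,\e)\to0$ as $\e\to0$, for every integer $B$. Fix such a $\theta$. Suppose that along a subsequence there are feasible $\ell_d$ with $\ell_d(1)\le M_d$ and $\ell_d(\hat l)\le\beta$. Take a positive integer $B>\beta$.

Apply Proposition~\ref{prop:chain} with $K=\sqrt d$ and $\eta=(M_d\log d)^{-1/2}$. Both $\eta M_d$ and $K(1+M_d)/d$ tend to zero, so we obtain chains with
\[
J+\eta S+K\Delta\le\beta+o(1).
\]
Thus $S=O(\sqrt{M_d\log d})=o(\log d)$ and $\Delta=O(d^{-1/2})$. It follows that $\e_d=Le^{LS}\Delta\to0$.

Since $\Orb$ is open, $\dist$ is the Euclidean distance near $x_f$. Lemma~\ref{lem:gronwall} then gives
\[
U_B(\theta)\le J+\e_d+\omega(\theta,\e_d)\le\beta+o(1).
\]
Hence $U(\theta)\le\beta$. This proves (ii) and the last assertion. The converse is Proposition~\ref{prop:example} below.
\end{proof}

\subsection{Non-negative controls}\label{sec:cone}

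All three theorems remain true for controls in $\R^m_+$. In Theorems~\ref{th:rate} and \ref{th:controls}, and in the convergence part of Theorem~\ref{th:noncoercive}, one may then take any integer $p\ge1$. It suffices to add the inequalities $w_i\ge0$ to $W$ and to \eqref{eq:gen}, and the terms $(w_i)_-$ to \eqref{eq:errorbound}. The proofs are unchanged. For $p=1$ the set $W$ is a simplex, and the splitting $u=u^+-u^-$ covers costs of the form $\int\sum_i|u_i|\,dt$ for control-affine dynamics.

\section{Examples}\label{sec:examples}

\subsection{Rendezvous with an obstacle}

The rendezvous problem of \cite[Section 6.3]{CHK} minimizes $\int|u|\,dt$ for a harmonic oscillator forced in its second equation, in a non-convex planar domain. Write it on the simplex as in Section~\ref{sec:cone}. The drift, the control field $\partial/\partial y_2$ and their bracket span $\R^3$ everywhere. Hence the error is $O(d^{-1/2})$ for almost every feasible final time, final state and constraint level.

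The same exponent applies to the system in \eqref{eq:intro}, with $Y_\lambda$ a large ball. The targets with $b=0$ belong to the exceptional null set, which therefore cannot be removed from Theorem~\ref{th:rate}.

\subsection{Crossing an invariant set}\label{sec:barrier}

Take $n=1$, $m=p=2$, and consider
\begin{equation}\label{eq:example}
\begin{array}{ll}
\inf & \displaystyle\int_0^{t_f}(2+y)\,dt\\[2mm]
\text{s.t.} & \dot y=y\,u_1u_2,\quad y(0)=1,\quad y(t_f)=y_f,\quad 2-y^2+\lambda\ge0 .
\end{array}
\end{equation}
Assumption~\ref{ass} holds with $\delta=0$, and $\Orb=\{y>0\}$ is open. Trajectories remain positive. They can approach zero quickly, wait there, and return quickly. Hence $V=2t_f$ on $\Omega$.

\begin{proposition}\label{prop:example}
For problem \eqref{eq:example} and every $\theta\in\Omega$, we have $p_d(\theta)\le t_f$ for all $d\ge2$. Moreover, $p_d^{M_d}(\theta)\to V(\theta)$ implies $M_d\to\infty$ and $M_d/\log d\to0$.
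\end{proposition}

\begin{proof}
Let $P$ be a polynomial of degree at most $2d$ with $P(0)=0$ and $|P|\le1$ on $[-1,1]$. Markov's inequality gives $|P(y)/y|\le\min(4d^2,1/|y|)$, so
\[
\Big|\int_{-1}^1P(y)\,\frac{dy}{y}\Big|\le2+4\log(2d).
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu_d$ on $[-1,1]$, of total variation $O(\log d)$, such that
\[
\int y\,v'(y)\,d\nu_d=v(1)-v(-1)\qquad\text{whenever }\deg v\le2d .
\]

At $w^\pm=(0,1,\pm1)/\sqrt2$ we have $F=(0,\pm y/2)$ and $\hat l=0$. Given a time $t$ and a signed measure $\nu$ on $Y_\lambda$, place $2\nu^\pm$ on $\{t\}\times Y_\lambda\times\{w^\pm\}$. This gives a non-negative measure $\gamma_{t,\nu}$ of zero cost with
\[
\int\nabla v\cdot F\,d\gamma_{t,\nu}=\int y\,\partial_yv(t,y)\,d\nu .
\]
Let $\gamma_d$ be the sum of four measures:
\begin{itemize}
\item $\gamma_{0,-\nu_d}$;
\item Lebesgue measure on $[0,t_f]\times\{-1\}\times\{(1,0,0)\}$;
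\item $\gamma_{t_f,\nu_d}$;
\item $\gamma_{t_f,\nu}$, where $\nu$ is $dy/y$ on the oriented interval from $1$ to $y_f$.
\end{itemize}
Their contributions to $\int\nabla v\cdot F$ telescope to $v(x_f)-v(x_0)$. So $\gamma_d$ is feasible at order $d$, with cost $t_f$ and mass at most $C\log d$. This proves the first assertion.

Suppose that $M_d\ge c\log d$ along a subsequence, and put $\beta=\min(1,c/2C)$. Mix $\gamma_d$, with weight $\beta$, and the occupation measure of a fixed nearly optimal trajectory, with weight $1-\beta$. The mass bound holds for large $d$ in the subsequence. Hence $\liminf_dp_d^{M_d}\le(2-\beta)t_f<V$.

Suppose instead that $M_d\le M$ and $p_d^{M_d}\to2t_f$ along a subsequence. Fix $\eta\in(0,1]$ and apply Proposition~\ref{prop:chain} with $K=\sqrt d$. This gives chains with
\[
J+\eta S+K\Delta\le2t_f+\eta M+o(1),
\]
so $S$ is bounded and $\Delta\to0$. The trajectories of Lemma~\ref{lem:gronwall} end at time $t_f+o(1)$, cost at most $J+o(1)$, and satisfy $y\ge e^{-S/2}$. Therefore
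\[
t_fe^{-S/2}+\eta S\le\eta M+o(1).
\]
This forces $S\le M+o(1)$, and then $t_fe^{-M/2}\le\eta M$, which is false for small $\eta$.
\end{proof}

\end{document}
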